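# The Price of Meeting a Quota in Linearly Constrained Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bernoulli multi-armed bandits in which reward is maximized while at least a fraction $\eta$ of the $T$ rounds must produce a reward event. Earlier analyses relax this quota to a linear program and bound the expected shortfall. We ask what it costs to meet the quota itself with probability $1-\delta$. For $\delta\le 1/T$ with $\log(1/\delta)=o(T)$, we show that the optimal regret is $(\Gamma+o(1))\log(1/\delta)$, where $\Gamma$ is the value of an explicit convex program. One algorithm attains this constant on every nondegenerate instance with a binding constraint. Besides the Lai–Robbins term, $\Gamma$ contains the cost of a reserve of reward events and the cost of exploring arms *as insurance*. An optimal policy may have to spend order $\log(1/\delta)$ rounds on an arm that would be suboptimal even if it never failed.

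## 1 Introduction

In a multi-armed bandit (MAB), a player chooses among arms of unknown quality and learns only about the arms it plays. Saxena, Gonzalez and Jaldén (2020) consider MABs in which a play either succeeds and earns a known, arm-specific value, or fails and earns nothing. The player maximizes earnings, but a fraction $\eta$ of the rounds should succeed with high probability. In both of their applications, the requirement can be checked on the realized count.

**Weblink selection:** A provider that promises a minimum click-through rate over a campaign is judged by the clicks that occurred.

**Wireless rate selection:** A link that promises a minimum delivery ratio over a session is judged by the packets that arrived.

Their algorithm, LinConTS, learns the best stationary mixture of arms, with regret and violation bounds of order $\sqrt T$. That mixture, even when known exactly, misses the quota with probability tending to $1/2$. Shifting it until the probability falls to $\delta$ costs order $\sqrt{T\log(1/\delta)}$.

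In this paper, we determine the least possible cost of meeting the quota, including its constant. The cost is of order $\log(1/\delta)$ and has three parts.

1. The player must identify the optimal mixture, at the Lai–Robbins rate.
2. It must hold a reserve of successes against a late run of failures. Only part of the reserve can be spent before the deadline.
3. It can shrink the reserve by proving, in advance, that a very dependable arm is available for emergencies.

The third part has no counterpart in the unconstrained problem. Evidence about an arm is valuable even when it cannot change the optimal mixture.

To our knowledge, earlier logarithmic bounds for realized constraints rely on being able to stop, or on an arm that cannot hurt the constraint. Earlier exact constants assume that the constraint coefficients are known. Here every arm can fail and every coefficient is unknown.

*Proof technique:* For the lower bound, we cap all means at a common level $\ell$. The evidence collected against the capped instance and the improbability of a late shortfall under it must add up to $\log(1/\delta)$. Integrating over the dual variable of the linear program (LP) turns this requirement into regret. For the upper bound, a deterministic argument shows that one greedy rescue rule attains this sum for all $\ell$ at once.

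## 2 Problem Formulation

There are $N\ge2$ arms with known reward values $r_i\in(0,1]$ and unknown means $\mu\in(0,1)^N$. The horizon $T$ and the level $\eta\in(0,1)$ are known. In round $t$ the player selects $i(t)$, observes a fresh outcome $c_t\sim\mathrm{Bern}(\mu_{i(t)})$, and earns $r_{i(t)}c_t$.

Let $C_t=c_1+\dots+c_t$, and let $k_i(t)$ count the plays of arm $i$ in the first $t$ rounds. With $s$ rounds to go, the *need* is
$$n_s=\eta T-C_{T-s}.$$
The quota is missed on the event $F=\{n_0>0\}$. We write $\mu_{\max}=\max_i\mu_i$, $d$ for the Bernoulli Kullback–Leibler divergence, and $d_+(x,y)=d(x,y)\mathbf 1\{x>y\}$.

*Stationary optimal policy:* The benchmark $r^*$ is the maximum of $\sum_ix_ir_i\mu_i$ over probability vectors $x$ with $\sum_ix_i\mu_i\ge\eta$.

*Assumptions:* A vector $\mu\in(0,1)^N$ is *regular with pair $(p,q)$* if $\mu_p<\eta<\mu_q$ and, for some $\lambda^*>0$ and $\nu^*$, the slacks
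$$\psi_i=\nu^*-(r_i+\lambda^*)\mu_i$$
vanish for $i\in\{p,q\}$ and are positive otherwise. This is the binding, nondegenerate case of Saxena et al. (2020). The LP solution $x^*$ is then supported on $\{p,q\}$, and $r^*=\nu^*-\lambda^*\eta$. We label the pair of the true instance $(1,2)$. Following their notation,
$$\xi_i=\frac{\nu^*}{r_i+\lambda^*}$$
is the mean above which arm $i\ge3$ would enter the solution. We set $1/d(\mu_i,\xi_i)=0$ when $\xi_i\ge1$.

The tolerance $\delta=\delta_T$ and $L=\log(1/\delta)$ satisfy
$$\delta\le 1/T,\qquad L=o(T),\qquad (\log T)/L\to\rho\in[0,1].\tag{1}$$
All limits are taken as $T\to\infty$.

*Regret and violation:* The regret is
$$R(T)=Tr^*-\mathbb E\sum_{t\le T}r_{i(t)}c_t .$$
A policy may depend on $T$ and $\delta$. It is *reliable* if, for every $\mu$ with $\mu_{\max}>\eta$, we have $\Pr_\mu(F)\le\delta$ for all large $T$. Its expected shortfall is then at most $\delta T\le1$.

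When $\rho=0$, every reliable policy is called *admissible*. When $\rho>0$, admissibility also requires the usual consistency condition: for every regular $\mu$ and every $\beta>0$, $R(T)\le T^\beta$ for all large $T$.

Some upper bound on $\delta$ is needed in (1). A player who ignores the quota with probability $\delta/2$ gains order $\delta T$, so the regret can be made negative once $\delta\gg(\log T)/T$.

## 3 Algorithm and Asymptotic Analysis

### 3.1 LinConQ

We first define the optimal constant, since the algorithm uses it. For regular $\mu$ let
$$\phi(\lambda)=\max_i\,(r_i+\lambda)\mu_i,$$
and let $a(\lambda)$ be the right derivative of $\phi$. Thus $a(\lambda)$ is the mean of the best arm when each success earns a bonus $\lambda$. For $0\le\lambda<\lambda^*$ we have $0<a(\lambda)\le\mu_1$.

For $0\le a<\ell<1$ let
$$H(a,\ell)=\max_{0\le z\le a}\frac{a-z}{d(z,\ell)} .$$
For $a>0$, $1/H(a,\ell)$ is the Cramér–Lundberg exponent of a random walk with steps $\mathrm{Bern}(\ell)-a$, that is, the positive root $\gamma$ of $e^{\gamma a}(1-\ell+\ell e^{-\gamma})=1$.

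For $\kappa=(\kappa_i)_{i\ge3}$ with nonnegative entries, define
$$I_\kappa(\ell)=\sum_{i\ge3}\kappa_id_+(\mu_i,\ell),\qquad B_\kappa(a)=\max_{\mu_2\le\ell\le\mu_{\max}}[1-I_\kappa(\ell)]_+\,H(a,\ell),$$
$$\Phi(\kappa)=\sum_{i\ge3}\psi_i\kappa_i+\int_0^{\lambda^*}B_\kappa(a(\lambda))\,d\lambda,$$
$$\Gamma=\min\Big\{\Phi(\kappa):\ \kappa_i\ge\frac{\rho}{d(\mu_i,\xi_i)}\ \text{ for all } i\ge3\Big\}.\tag{2}$$
The function $\Phi$ is convex and coercive. Here $\kappa_iL$ is the number of exploratory plays of arm $i$. After this exploration, $B_\kappa(a)L$ is the reserve needed to proceed at success rate $a$.

The algorithm uses the parameters
$$\omega=\min\{\log L,\sqrt{T/L}\},\quad \epsilon=\omega^{-1/3},\quad M=\lceil\omega L\rceil,\quad m=\lceil L/\sqrt{\log\omega}\rceil,$$
$$L'=L+N+3N\log(M+1)+\log2 .$$
By (1), $\omega\to\infty$ and
$$\epsilon L=o(m),\quad m=o(L),\quad L'\sim L,\quad L=o(\epsilon^2M),\quad M=o(\epsilon T).\tag{3}$$
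To *track $(p,q)$ with reserve $D$* means to play $q$ in round $t$ if $C_{t-1}<\eta(t-1)+D$, and $p$ otherwise.

---

**Algorithm 1: LinConQ**

**Step 1 (pilot).** Play each arm $m$ times, and let $\bar\mu$ be the empirical means. If $\bar\mu$ is not regular, go to the fallback. Otherwise let $(p,q)$ be its pair. Let $\bar\kappa$ solve (2) for $\bar\mu$, with $(\log T)/L$ in place of $\rho$.

**Step 2 (explore and verify).** Play each arm $i$ another $h_i$ times, where $h_p=h_q=M$ and $h_i=\min\{M,\lceil\bar\kappa_iL\rceil+m\}$ otherwise. Let $\hat\mu$ be the means of these plays alone, and let
$$U_i=\max\{x\in[\hat\mu_i,1]:h_id(\hat\mu_i,x)\le\log T\}.$$
Let $\mathcal B$ be the set of $x\in(0,1)^N$ with $|x_i-\hat\mu_i|\le4\epsilon$ for $i\in\{p,q\}$ and $x_i\le U_i$ otherwise. Continue if $\hat\mu\in(0,1)^N$ and every $x\in\mathcal B$ is regular with pair $(p,q)$. Otherwise go to the fallback.

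**Step 3 (plan).** Set $I(\ell)=\sum_ih_id_+(\hat\mu_i,\ell)$ and, for $0\le a\le\eta+2\epsilon$,
$$b(a)=N+\sup_{\eta+3\epsilon\le\ell<1}[L'-I(\ell)]_+\,H(a,\ell).$$
Call a state $(s,n)$ *covered* if $n\le as-b(a)$ for some such $a$.

Let $\hat\lambda$ and $\hat a(\cdot)$ be $\lambda^*$ and $a(\cdot)$ computed from $\hat\mu$. Let $a_1<\dots<a_J$ be the values of $\hat a$ on $[0,\hat\lambda)$, and let $v_1,\dots,v_J$ be corresponding best arms. Put $a_{J+1}=\eta$, $s_0=0$, and
$$s_j=\frac{b(a_{j+1})-b(a_j)}{a_{j+1}-a_j},\qquad 1\le j\le J.$$

**Step 4 (play).** With $s$ rounds to go, track $(p,q)$ with reserve $b(\eta)+\epsilon L$ if $s>s_J$, and play $v_j$ if $s_{j-1}<s\le s_j$. However, if $s\le M$ and $(s-1,n_s)$ is not covered, switch immediately and permanently to the rescue.

**Rescue.** Play an arm with the largest index $S_i/(P_i+1)$. Here $S_i$ and $P_i$ count the successes and plays of arm $i$ in Step 2 and in the rescue so far.

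**Fallback.** Play each arm another $M$ times, and let $\check\mu$ be the means of these plays. If $\check\mu$ is regular with pair $(p,q)$ and $\check\mu_q\ge\eta+4\epsilon$, use that pair. Otherwise take $p=q\in\arg\max_i\check\mu_i$. Track $(p,q)$ with reserve $M$ until the end.

---

### 3.2 Regret and Violation Bounds

**Theorem 1.** *Every admissible policy satisfies, on every regular instance,*
$$\liminf_{T\to\infty}\frac{R(T)}{\log(1/\delta)}\ge\Gamma .$$

**Theorem 2.** *There is a $T_0$, independent of $\mu$, such that for $T\ge T_0$ LinConQ satisfies $\Pr_\mu(F)\le\delta$ for every $\mu$ with $\mu_{\max}\ge\eta+5\epsilon$.*

**Theorem 3.** *On every regular instance, LinConQ satisfies*
$$\limsup_{T\to\infty}\frac{R(T)}{\log(1/\delta)}\le\Gamma .$$

Since $\epsilon\to0$, LinConQ is admissible, and $\Gamma$ is the optimal constant. The next statement describes when insurance is worthwhile. Note that $\Phi(0)=\int_0^{\lambda^*}H(a(\lambda),\mu_2)\,d\lambda$.

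**Corollary 4.**

*(a) If $\mu_2=\mu_{\max}$, then*
$$\Gamma=\Phi(0)+\rho\sum_{i\ge3}\frac{\psi_i}{d(\mu_i,\xi_i)}.$$
*In particular, $\Gamma=\lambda^*H(\mu_1,\mu_2)$ for two arms.*

*(b) Suppose that $\rho=0$, or that $\xi_i\ge1$ for all $i\ge3$. Then $\Gamma<\Phi(0)$ if and only if some arm satisfies*
$$\mu_i>\mu_2\quad\text{and}\quad\psi_i<d(\mu_i,\mu_2)\,\Phi(0).\tag{4}$$
*In that case, every admissible policy with $R(T)/L\to\Gamma$ plays the arms with $\mu_i>\mu_2$ a total of $\Omega(L)$ times in expectation.*

**Remark.** It matters that the quota counts reward events. Saxena et al. (2020) describe it in those terms, but write it as $\sum_t\mu_{i(t)}\ge\eta T$. That version costs $\Omega(\sqrt{TL})$ if it is to hold with probability $1-\delta$ throughout a neighbourhood of a regular $\mu$.

To see this, lower every mean by $h=c\sqrt{L/T}$. For a small constant $c$, the divergence between the two laws of the history is at most $L/4$. The event $A=\{\sum_t\mu_{i(t)}<(\eta+h)T\}$ has probability at most $\delta$ under the lowered instance. Data processing gives $L\Pr_\mu(A)\le L/4+\log2$, so $\Pr_\mu(A)\le1/2$ for large $T$. Identity (5) below then gives $R(T)\ge\lambda^*(hT/2-1)$.

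### 3.3 LP Dual Analysis

Since $r^*-r_i\mu_i=\psi_i+\lambda^*(\mu_i-\eta)$, every policy satisfies
$$R(T)=\mathbb EX,\qquad X=\sum_{t\le T}\psi_{i(t)}+\lambda^*(C_T-\eta T).\tag{5}$$
Regret therefore comes from suboptimal plays and from successes in excess of the quota.

The function $\lambda\mapsto\phi(\lambda)-(r_i+\lambda)\mu_i$ is convex and nonnegative. It has right derivative $a(\lambda)-\mu_i$ and equals $\psi_i$ at $\lambda^*$. Integrating from its minimizer on $[0,\lambda^*]$ gives
$$\int_0^{\lambda^*}[a(\lambda)-\mu_i]_+\,d\lambda\le\psi_i,\tag{6}$$
with equality if arm $i$ attains $\phi(\lambda)$ for some $\lambda\in[0,\lambda^*]$.

*Properties of the reserve:* The function $H$ is continuous. Its maximum may equally be taken over $0\le z<\ell$, so it is convex and nondecreasing in $a$. It is nonincreasing in $\ell$, strictly so when $a>0$. For $a\le a'<\ell$,
$$H(a,\ell)\le\frac1{8(\ell-a)},\qquad H(a',\ell)-H(a,\ell)\le\frac{a'-a}{d(a',\ell)}.\tag{7}$$
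The first bound follows from Pinsker's inequality. The second follows by using the maximizer for $a'$ in both terms.

Consequently $b$ is convex and nondecreasing. Passing Step 2 forces $\hat\mu_q>\eta+4\epsilon$. By (3) and (7), for large $T$ we then have
$$I(\eta+3\epsilon)\ge2M\epsilon^2\ge L',\qquad b(\cdot)\le N+\frac{L'}{8\epsilon}\le\epsilon M,\qquad 0\le s_1\le\dots\le s_J\le\frac{L'}{18\epsilon^2}\le M.\tag{8}$$

### 3.4 Arm Selection and Reserve Bounds

Lemmas 1–3 concern an arbitrary policy on a regular instance. Lemmas 4–6 concern LinConQ.

**Definition 1:** Let $\bar s=\lceil L/d(\mu_1,\mu_2)\rceil$ and
$$Z(a)=\max_{0\le s\le\bar s}(as-n_s).$$
This is the largest final surplus projected during the last $\bar s$ rounds, assuming future successes at rate $a$.

**Definition 2:** For $i\ge3$, let $K_i=k_i(T)/L$ if $\mu_i>\mu_2$, and $K_i=k_i(T-\bar s)/L$ otherwise.

**Lemma 1.** *If $\Pr(F)\le\delta$, then*
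$$R(T)\ge\mathbb E\Big[L\sum_{i\ge3}\psi_iK_i+\int_0^{\lambda^*}[Z(a(\lambda))]_+\,d\lambda\Big]-O(\sqrt L).$$

*Proof.* Let $s_\lambda$ be the smallest maximizer in $Z(a(\lambda))$. Then
$$C_T-\eta T=Z(a(\lambda))+\sum_{t>T-s_\lambda}(c_t-a(\lambda)).$$
Replacing $c_t$ by $\mu_{i(t)}$ changes the right side by at most $\max_{s\le\bar s}|\sum_{t>T-s}(c_t-\mu_{i(t)})|$. By Doob's inequality, this has expectation $O(\sqrt L)$.

Integrate over $\lambda\in[0,\lambda^*]$ and substitute in (5). Apart from $\int Z(a(\lambda))\,d\lambda$, round $t$ contributes
$$\psi_{i(t)}+\int_0^{\lambda^*}\mathbf 1\{t>T-s_\lambda\}\,(\mu_{i(t)}-a(\lambda))\,d\lambda .$$
This is nonnegative by (6). It is at least $\psi_{i(t)}$ if $t\le T-\bar s$ or $\mu_{i(t)}>\mu_2$. The contributions therefore sum to at least $L\sum_i\psi_iK_i$.

Finally, $Z(a)\ge-n_0\ge-T\mathbf 1_F$. Passing to its positive part costs at most $\lambda^*\delta T\le\lambda^*$. ∎

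The next lemma says that a player with little evidence against the level $\ell$ must stay ahead of the quota.

**Lemma 2.** *Let the policy be reliable. Fix $\ell\in[\mu_2,\mu_{\max}]$, $z\in[0,\ell)$, $x\ge0$ and $\sigma>0$ with $x+\sigma d(z,\ell)<1$. For $s=\lfloor\sigma L\rfloor$,*
$$\Pr\big(I_K(\ell)\le x,\ n_s>zs\big)\to0 .$$

*Proof.* Put $\mu_i'=\min\{\mu_i,\ell\}$. Since $\mu'_2=\mu_2>\eta$, reliability applies to $\mu'$. Choose $\beta>0$ with $x+\beta+\sigma d(z,\ell)<1$. Let $\Lambda$ be the log-likelihood ratio of $\mu$ to $\mu'$ after $T-s$ rounds, and set
$$A=\{\Lambda\le(x+\beta)L,\ n_s>zs\}.$$
On $\{I_K(\ell)\le x\}$, each arm with $\mu_i>\ell$ is played $O(L)$ times. By Kolmogorov's maximal inequality, outside an event of vanishing probability we then have
$$\Lambda\le\sum_ik_i(T-s)\,d_+(\mu_i,\ell)+\beta L\le(x+\beta)L.$$
It therefore suffices to show that $\Pr_\mu(A)\to0$.

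The event $A$ is determined by the first $T-s$ rounds, and $\Pr_{\mu'}(A)\ge e^{-(x+\beta)L}\Pr_\mu(A)$. Under $\mu'$, whatever the policy does, the number of later successes is conditionally dominated by $\mathrm{Bin}(s,\ell)$. Stirling's formula gives
$$\Pr(\mathrm{Bin}(s,\ell)\le zs)\ge e^{-\sigma d(z,\ell)L-o(L)}.$$
Hence
$$e^{-L}\ge\Pr\nolimits_{\mu'}(F)\ge e^{-(x+\beta+\sigma d(z,\ell)+o(1))L}\,\Pr\nolimits_\mu(A),$$
which proves the claim. ∎

**Lemma 3.** *For an admissible policy, every $i\ge3$ and every $\beta>0$,*
$$\Pr\big(K_i<\rho/d(\mu_i,\xi_i)-\beta\big)\to0.$$

*Proof.* This adapts the argument of Lai and Robbins (1985). The details are in Appendix A. ∎

**Lemma 4.** *Suppose $(p,q)$ is tracked with reserve $D$ in rounds $t_0+1,\dots,t$, and put $Y_u=C_u-\eta u-D$. Condition on the first $t_0$ rounds, and suppose $|Y_{t_0}|\le g(t-t_0)/2$ with $g>0$. If $\mu_q\ge\eta+g$, then for $x\ge0$,*
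$$\Pr(Y_t\le-x-1)\le\frac{e^{-4gx}}{2g^2}+e^{-g^2(t-t_0)/2}.$$
*If $\mu_p\le\eta-g$, the same bound holds for $\Pr(Y_t\ge x+1)$.*

*Proof.* See Appendix B. ∎

In LinConQ we have $t_0\le3NM$ and $D\le M$. By (3), the condition on $Y_{t_0}$ holds for all $g\ge\epsilon$ and $t\ge T-M$ once $T$ is large.

**Definition 3:** Let the rescue plays of arm $i$ read successive entries of an i.i.d. $\mathrm{Bern}(\mu_i)$ sequence that is independent of everything else. Let $z_{i,u}$ be the mean of its first $u$ entries. Whenever Step 2 is run, define
$$W=\sum_i\Big[h_id(\hat\mu_i,\mu_i)+\max_{0\le u\le M}u\,d(z_{i,u},\mu_i)\Big].$$
Terms with $u=0$ are zero.

The following lemma is the main step of the upper bound. It holds on every sample path.

**Lemma 5.** *If the rescue starts in a covered state and the quota is missed, then $W\ge L'-N$.*

*Proof.* Let the starting state be $(s,n)$, with $s\le M$ and $n\le as-b(a)$. Record the largest index at the start of the rescue and after each of its rounds. Let $\ell$ be the smallest of these $s+1$ numbers, attained after $u$ rounds. All indices are below one and $S_q>0$, so $0<\ell<1$. We use two facts.

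(i) After $u$ rounds, $S_i\le\ell(P_i+1)$ for every arm.

(ii) Once arm $i$ has been played in the rescue, $S_i\ge\ell P_i$ from then on.

Fact (ii) holds because the arm's index was at least $\ell$ just before its latest play, and the denominator of that index is the current $P_i$.

Suppose the first $u$ rounds contain $u_i$ plays of arm $i$ and $w$ successes in total. By (i) and (ii), an arm played $j\ge1$ further times gains at least $\ell j-\ell$ successes. Since the quota is missed,
$$w+\ell(s-u)-N<n.\tag{9}$$

Now consider the counts after $u$ rounds. If $S_i<\ell P_i$, then (ii) gives $u_i=0$, and so $d_+(\hat\mu_i,\ell)=0$. Otherwise the pooled mean $y=S_i/P_i$ lies in $[\ell,\ell(1+1/P_i)]$ by (i). Thus
$$P_i\,d(y,\ell)\le S_i\log(y/\ell)\le1.$$
The quantity
$$h_id(\hat\mu_i,x)+u_id(z_{i,u_i},x)-P_id(y,x)$$
does not depend on $x\in(0,1)$. Comparing $x=\ell$ with $x=\mu_i$ shows that, in both cases,
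$$h_id_+(\hat\mu_i,\ell)+u_id(z_{i,u_i},\ell)\le h_id(\hat\mu_i,\mu_i)+u_id(z_{i,u_i},\mu_i)+1 .$$
Summing over the arms and using the convexity of $d(\cdot,\ell)$, we obtain
$$I(\ell)+u\,d(w/u,\ell)\le W+N.\tag{10}$$

If $\ell\le\eta+3\epsilon$, then $I(\ell)\ge L'$ by (8), and we are done. Otherwise $\ell>a$, and (9) gives
$$au-w>b(a)-N\ge[L'-I(\ell)]_+\,H(a,\ell).$$
In particular, $u>0$ and $w/u<a$. By the definition of $H$,
$$u\,d(w/u,\ell)\ge\frac{au-w}{H(a,\ell)}\ge L'-I(\ell).$$
Substituting in (10) completes the proof. ∎

**Lemma 6.** *On a regular instance, LinConQ satisfies $X\le(\Gamma+o(1))L$ outside an event of probability $o(1/\omega)$. The $o(1)$ term is deterministic.*

*Proof.* With this probability, the verification succeeds and the rescue never starts. Appendix C proves this and computes the cost of the plan. ∎

### 3.5 Proof of Regret and Violation Bounds

**Proof of Theorem 1:** Fix a small $\beta>0$. The function $a(\lambda)$ takes finitely many values on $[0,\lambda^*)$. Choose a finite grid in $[\mu_2,\mu_{\max}]$, containing both endpoints, such that for each of these values $H(a,\cdot)$ changes by at most $\beta$ between neighbouring points.

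Consider one such value $a$, a grid point $\ell$, and a multiple $x$ of $\beta$ in $[0,1-\beta)$. Let $z$ attain $H(a,\ell)$, and set
$$\sigma=\frac{1-x-\beta}{d(z,\ell)},\qquad s=\lfloor\sigma L\rfloor .$$
Since $z\le\mu_1$ and $\ell\ge\mu_2$, we have $s\le\bar s$. There are finitely many triples $(a,\ell,x)$. By Lemma 2, with probability tending to one, all of them satisfy
$$I_K(\ell)\le x\ \Longrightarrow\ Z(a)\ge(a-z)s\ge(1-x-\beta)H(a,\ell)L-1 .$$

Given any $\ell\in[\mu_2,\mu_{\max}]$, round it up to the grid, which does not increase $I_K(\ell)$. Then round $I_K(\ell)$ up to a multiple $x$ of $\beta$. If $x<1-\beta$, apply the implication; otherwise use $[Z(a)]_+\ge0$. In the second case, $[1-I_K(\ell)]_+\le2\beta$. We conclude that
$$[Z(a)]_+\ge\big(B_K(a)-O(\beta)\big)L-1$$
with probability tending to one. Since $B_K(a)\le H(\mu_1,\mu_2)$ and $\beta$ is arbitrary, Lemma 1 gives
$$R(T)/L\ge\mathbb E\,\Phi(K)-o(1).\tag{11}$$

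By Lemma 3, adding $\beta$ to every coordinate of $K$ makes it feasible for (2) with probability tending to one. This raises $\Phi$ by at most $\beta\sum_i\psi_i$. As $\Phi\ge0$, it follows that $\liminf\mathbb E\Phi(K)\ge\Gamma$. ∎

**Proof of Theorem 2:** By Hoeffding's inequality, outside an event of probability at most $2(N+2)e^{-2M\epsilon^2}$, those of $\hat\mu_p,\hat\mu_q,\check\mu_1,\dots,\check\mu_N$ that are computed lie within $\epsilon$ of their true values. The tracked arm $q$ then satisfies $\mu_q\ge\eta+3\epsilon$ in either branch.

Apply Lemma 4 with $g=3\epsilon$ and $x=\epsilon M-1$. Take $t=T$ in the fallback and $t=T-M$ otherwise. By (3), the exceptional probabilities so far total $o(\delta)$, uniformly in $\mu$. Outside these events, $Y_t>-\epsilon M$.

In the fallback, this gives $C_T-\eta T>M-\epsilon M>0$.

In the main branch, it gives $n_M<(\eta+\epsilon)M$. By (8), the state $(M,n_M)$ is covered with $a=\eta+2\epsilon$. From then on, Step 4 plays a round only if the next state is covered whatever the outcome. So either the rescue starts in a covered state, or the final state $(0,n_0)$ is covered. In the latter case $n_0<0$.

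By Lemma 5, it remains to bound $\Pr(W\ge L'-N)$. Each possible value $z$ of the mean of $u$ plays of arm $i$ has probability at most $e^{-ud(z,\mu_i)}$. Hence $\mathbb Ee^{ud(z_{i,u},\mu_i)}\le u+1$. Given the pilot, the sizes $h_i\le M$ are fixed and the $2N$ terms of $W$ are independent. Bounding the exponential of each maximum by a sum gives $\mathbb E[e^W\mid\text{pilot}]\le(M+1)^{3N}$. By Markov's inequality,
$$\Pr(W\ge L'-N)\le(M+1)^{3N}e^{N-L'}=\delta/2 .$$
The total is at most $\delta$ for large $T$. ∎

**Proof of Theorem 3:** If Step 2 is passed and $\mu\in\mathcal B$, the tracked pair is $(1,2)$. Given the pilot, Chernoff's bound yields
$$\Pr(\mu\notin\mathcal B)\le N/T+4e^{-32M\epsilon^2}.$$
For large $T$, the fallback selects $(1,2)$ whenever $\|\check\mu-\mu\|_\infty\le\epsilon$. A wrong pair is therefore tracked with probability $O(1/T)$. Since $|X|=O(T)$, this event contributes $O(1)$ to (5).

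When the pair is correct, suboptimal arms are played only in the first $3NM$ and last $M$ rounds. Thus
$$X\le O(M)+\lambda^*[Y_{T-M}]_+.$$
By Lemma 4 with $g=\eta-\mu_1$, the last term contributes $O(1)$ in expectation. Lemma 6 now gives
$$R(T)\le(\Gamma+o(1))L+O(M)\cdot o(1/\omega)+O(1)=(\Gamma+o(1))L.\qquad∎$$

**Proof of Corollary 4:** In case (a), $B_\kappa(a)=H(a,\mu_2)$ for all $\kappa$, which gives the formula.

For (b), taking $\ell=\mu_2$ in $B_\kappa$ gives
$$\Phi(\kappa)\ge\Phi(0)+\sum_{i\ge3}\kappa_i\big(\psi_i-d_+(\mu_i,\mu_2)\Phi(0)\big).\tag{12}$$
If no arm satisfies (4), then $\kappa=0$ is optimal.

At $\kappa=0$, the unique maximizer in $B_\kappa(a)$ is $\ell=\mu_2$. The maximizers therefore tend to $\mu_2$ as $\kappa\to0$, and (12) is an equality up to $o(\|\kappa\|)$. Hence (4) implies $\Gamma<\Phi(0)$.

Finally, suppose $\mathbb E\sum_{i:\mu_i>\mu_2}K_i\to0$ along a subsequence. Then (11) and (12) give $R(T)/L\ge\Phi(0)-o(1)$ along it, which rules out the limit $\Gamma$. ∎

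## 4 Related Work

The model and the thresholds $\xi_i$ are from Saxena et al. (2020), and Chen et al. (2018) study a related weblink model. Both give regret and violation bounds of order $\sqrt T$. Liu et al. (2021) remove violation by tightening the constraint, with regret of order $\sqrt T$ up to logarithmic factors. Pacchiano et al. (2021) constrain the expected cost in each round, given a known safe action.

Flajolet and Jaillet (2015) and Li et al. (2021) obtain logarithmic regret for bandits with knapsacks, where stopping ensures feasibility. The closest result to ours is that of Kumar and Kleinberg (2022), who obtain $O(\log T)$ regret when a budget can both rise and fall. They assume a null arm that almost surely does not decrease the budget, and they do not identify the optimal constant. Our tracking rule is the threshold control of their paper and of Flajolet and Jaillet. Burnetas et al. (2017) and Luedtke et al. (2019) find exact constants when the arm costs are known.

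Riou et al. (2022) study ruin probabilities in bandits whose budget is the reward itself, with a fixed initial budget and regret measured on the scale $T$. Levin et al. (2008) control the probability of missing a revenue target when demand is known.

Several tools are borrowed. The exponent $1/H$ is classical in ruin theory (Asmussen and Albrecher, 2010). Expressing optimal exploration as a program follows Graves and Lai (1997), and the pilot, verification and fallback scheme follows Lattimore and Szepesvári (2017). The statistic $I(\ell)$ is the generalized likelihood ratio for an extreme mean, as in Kaufmann et al. (2018). The running minimum of the largest index in Lemma 5 is in the spirit of Weber's (1992) proof of the Gittins index theorem.

## 5 Numerical Example

Take $r=(1,\,0.5,\,0.24)$, $\mu=(0.5,\,0.75,\,0.99)$ and any $\eta\in(0.5,0.75)$. Then $\lambda^*=0.5$, $\nu^*=0.75$, $\psi_3=0.0174$ and $\xi_3=75/74$. Since $\xi_3>1$, arm 3 is suboptimal whatever its mean, and the Lai–Robbins term vanishes.

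Here $a(\lambda)=1/2$ on $[0,\lambda^*)$ and $1/H(1/2,\ell)=2\log\frac{\ell}{1-\ell}$. Therefore
$$\Phi(\kappa_3)=0.0174\,\kappa_3+\max_{0.75\le\ell\le0.99}\frac{[1-\kappa_3\,d(0.99,\ell)]_+}{4\log\frac{\ell}{1-\ell}} .$$
Without insurance, the constant is $\Phi(0)=1/(4\log3)\approx0.228$. Condition (4) holds, because $d(0.99,0.75)\Phi(0)\approx0.055>\psi_3$. Evaluating the formula gives $\Gamma\approx0.14$, attained near $\kappa_3=2.8$. Exploring an arm that cannot be optimal thus removes more than a third of the regret.

A player who knows $\mu$ still pays at least $(1+o(1))L/(4\log99)\approx0.054L$. This follows from Lemmas 1 and 2 with $\ell=\mu_{\max}$, where no alternative instance is involved.

## 6 Conclusions and Further Work

We have found the exact asymptotic cost of meeting the quota with probability $1-\delta$. The optimal policy tracks the quota with a reserve, and spends part of that reserve on increasingly profitable arms near the deadline. It explores dependable suboptimal arms whenever the resulting reduction in reserve pays for the plays.

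The results are asymptotic. The parameters of LinConQ were chosen to simplify the proof, and its lower-order terms decay slowly. It would be useful to have a Thompson sampling version with good finite-time behaviour. Degenerate instances and several simultaneous quotas also remain open.

## Appendix A

We prove Lemma 3. We may assume that $\rho>0$ and $\xi_i<1$. By (5) and admissibility, every regular instance satisfies
$$\sum_j\psi_j\,\mathbb Ek_j(T)+\lambda^*\,\mathbb E[C_T-\eta T]_+\le R(T)+\lambda^*\delta T\le T^{o(1)}.\tag{13}$$
Under $\mu$, it follows that $k_j(T)/T\to0$ for $j\ge3$ and $C_T/T\to\eta$ in probability. Also $C_T-\sum_j\mu_jk_j(T)=o(T)$ in probability. Hence $k_j(T-\bar s)/T\to x_j^*>0$ in probability for $j=1,2$.

Let $\mu'$ differ from $\mu$ only in that $\mu_i'$ is slightly larger than $\xi_i$. We check that $\mu'$ is regular. Represent arm $j$ by the point $(\mu_j',r_j\mu_j')$. Arms 1 and 2 lie on the line $y=\nu^*-\lambda^*x$, arm $i$ lies slightly above it, and the others lie strictly below it.

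If $\xi_i\ge\eta$, take the line through arms 1 and $i$. If $\xi_i<\eta$, take the line through arms $i$ and 2. For $\mu_i'$ close enough to $\xi_i$, this line has negative slope and lies strictly above all other arms. Thus $\mu'$ is regular, and some $j\in\{1,2\}$ is outside its pair. By (13), $\mathbb E_{\mu'}k_j(T)\le T^{o(1)}$.

Fix $\theta\in(0,1)$, and let $\Lambda$ be the log-likelihood ratio of $\mu$ to $\mu'$ after $T-\bar s$ rounds. Define
$$A=\{k_j(T-\bar s)\ge x_j^*T/2,\ \ \Lambda\le(1-\theta/2)\log T\}.$$
Markov's inequality gives $\Pr_{\mu'}(A)\le T^{-1+o(1)}$. Therefore $\Pr_\mu(A)\le T^{-\theta/2+o(1)}\to0$.

By Kolmogorov's maximal inequality and the limit of $k_j(T-\bar s)/T$, the event
$$\{k_i(T-\bar s)\le(1-\theta)\log T/d(\mu_i,\mu_i')\}$$
is contained in $A$ up to a set of vanishing $\mu$-probability. Letting $\theta\downarrow0$ and $\mu_i'\downarrow\xi_i$ proves the lemma. ∎

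## Appendix B

We prove Lemma 4. Generate an independent outcome for every arm in every round, and suppose that $Y_t\le-x-1$.

If $Y_u<0$ for all $u\in[t_0,t]$, then arm $q$ was played throughout. Its increments $c-\eta$ sum to less than $g(t-t_0)/2$. By Hoeffding's inequality, this has probability at most $e^{-g^2(t-t_0)/2}$.

Otherwise let $\tau<t$ be the last time with $Y_\tau\ge0$. Then $Y_{\tau+1}>-1$, so $j=t-\tau-1\ge1$. Arm $q$ is played in the last $j$ rounds, and its increments there sum to at most $-x$. A union bound over $j$ gives probability at most
$$\sum_{j\ge1}e^{-2(x+gj)^2/j}\le e^{-4gx}\sum_{j\ge1}e^{-2g^2j}\le\frac{e^{-4gx}}{2g^2}.$$
The upper tail follows in the same way, using arm $p$ and the last time with $Y_\tau<0$. ∎

## Appendix C

We prove Lemma 6. Let $\zeta=L^{-1/4}$. Since $\omega\le\log L$, we have $\zeta M=o(\epsilon L)$.

For large $T$, the bound $\|\bar\mu-\mu\|_\infty\le\zeta$ makes $\bar\mu$ regular with pair $(1,2)$. Let $E$ be the event that this bound holds and also $\|\hat\mu-\mu\|_\infty\le\zeta$. Then
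$$\Pr(E^c)\le4Ne^{-2m\zeta^2}=o(1/\omega).$$
All estimates below are uniform on $E$.

*The exploration is nearly optimal.* Suppose a sequence of mean vectors converges to $\mu$. Their functions $a(\cdot)$ converge at every point where $\phi$ is differentiable, hence almost everywhere. The quantities $\lambda^*$, $\psi_i$ and $B_\kappa(a)$ are jointly continuous in the means, $\kappa$ and $a\in[0,\eta]$. By bounded convergence, $\Phi$ is jointly continuous in the means and $\kappa$.

The lower bounds in (2) are also continuous, including at $\xi_i=1$. Raising a minimizer for $\mu$ by $o(1)$ in each coordinate therefore makes it feasible for the pilot program. So the value of that program is at most $\Gamma+o(1)$. The slacks of the arms $i\ge3$ stay bounded away from zero, so $\bar\kappa$ is bounded. Consequently,
$$\Phi(\bar\kappa)\le\Gamma+o(1),\qquad h_i=\lceil\bar\kappa_iL\rceil+m\quad(i\ge3).\tag{14}$$

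*The verification succeeds.* For $x\in\mathcal B$, the coordinates $x_1,x_2$ are within $5\epsilon$ of $\mu_1,\mu_2$. They lie on opposite sides of $\eta$ and determine a positive multiplier. The thresholds they determine are at least $\xi_i'=\min\{\xi_i,1\}-c\epsilon$, for a constant $c>0$. It suffices to show that $h_id(\hat\mu_i,\xi_i')>\log T$, since then $U_i<\xi_i'$.

If $\xi_i<1$, the constraint in the pilot program gives
$$h_id(\hat\mu_i,\xi_i')\ge\log T-O(\epsilon L)+\Omega(m)>\log T.$$
If $\xi_i\ge1$, then
$$h_id(\hat\mu_i,\xi_i')=\Omega\big(m\log(1/\epsilon)\big)=\Omega\big(L\sqrt{\log\omega}\big),$$
which also exceeds $\log T$ for large $T$.

*The rescue does not start.* Define
$$f(s)=\max_{1\le j\le J+1}\big(a_js-b(a_j)\big).$$
This function has slope $a_j$ on $[s_{j-1},s_j]$ and slope $\eta$ beyond $s_J$, and $f(0)=-b(a_1)$. Run Step 4 with the rescue disabled. We claim that, outside an event of probability $o(1/\omega)$,
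$$|n_s-f(s)+\epsilon L|\le\epsilon L/2\qquad\text{for all }0\le s\le M.\tag{15}$$

For $s\ge s_J$, the left side equals $|Y_{T-s}|$. Apply Lemma 4 with $g=\min\{\mu_2-\eta,\eta-\mu_1\}$ and take a union bound. All these values are at most $\epsilon L/4$, except with probability $O(M)e^{-\Omega(\epsilon L)}$.

In the remaining rounds, $n_s-f(s)$ changes by a martingale with increments bounded by one, plus estimation and rounding errors totalling at most $\zeta M+N+1=o(\epsilon L)$. By the maximal Azuma inequality, the martingale stays within $\epsilon L/8$, except with probability $2e^{-\epsilon^2L^2/(128M)}$. Both exceptional probabilities are $o(1/\omega)$, which proves (15).

Under (15), $n_s\le f(s)-\epsilon L/2\le f(s-1)$ for $1\le s\le M$. Every state $(s-1,n_s)$ is therefore covered, and the actual algorithm never starts the rescue.

*The cost of the plan.* By (15), $C_T-\eta T=b(a_1)+O(\epsilon L)$. Let $\hat\psi_i$ be the slacks of $\hat\mu$. Replacing $\psi_{v_j}$ and $\lambda^*$ by their estimates changes $X$ by $O(\zeta M)$. Using (14), we obtain
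$$X=L\sum_{i\ge3}\psi_i\bar\kappa_i+\sum_{j=1}^J\hat\psi_{v_j}(s_j-s_{j-1})+\hat\lambda\,b(a_1)+o(L).$$
The equality case of (6), applied to $\hat\mu$, gives
$$\hat\psi_{v_j}=\int_0^{\hat\lambda}[\hat a(\lambda)-a_j]_+\,d\lambda.$$
Summation by parts in the definition of $s_j$ gives, for $1\le k\le J$,
$$b(a_k)=b(a_1)+\sum_{j=1}^J(s_j-s_{j-1})[a_k-a_j]_+.$$
Combining these three identities,
$$X=L\sum_{i\ge3}\psi_i\bar\kappa_i+\int_0^{\hat\lambda}b(\hat a(\lambda))\,d\lambda+o(L).\tag{16}$$

It remains to compare $b$ with $B_{\bar\kappa}$. Fix a small $\beta>0$, take $a\in[0,\eta]$, and split the supremum defining $b(a)$ into four ranges.

- If $\ell\le\mu_2-\beta$, then $I(\ell)\ge Md_+(\hat\mu_2,\ell)\ge L'$, so the term vanishes.
- If $\mu_2\le\ell\le\mu_{\max}$, then $I(\ell)\ge LI_{\bar\kappa}(\ell)-o(L)$ uniformly. The term is at most $LB_{\bar\kappa}(a)+o(L)$.
- If $\mu_2-\beta<\ell<\mu_2$, then $I(\ell)\ge I(\mu_2)$. The term exceeds its value at $\mu_2$ by at most $L'\big(H(a,\mu_2-\beta)-H(a,\mu_2)\big)$.
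- If $\ell>\mu_{\max}$, the term is at most $L'H(a,\mu_{\max})\le L'B_{\bar\kappa}(a)$.

Since $H$ is uniformly continuous on compact subsets of its domain and $\beta$ is arbitrary,
$$b(a)\le LB_{\bar\kappa}(a)+o(L)\qquad\text{uniformly for }a\in[0,\eta].$$
By (7), the functions $B_\kappa$ are uniformly bounded and uniformly Lipschitz on $[0,\eta]$. Moreover $\hat\lambda\to\lambda^*$ and $\hat a\to a$ almost everywhere. Equations (16) and (14) now give
$$X\le L\,\Phi(\bar\kappa)+o(L)\le(\Gamma+o(1))L.\qquad∎$$
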